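# Exact Polynomial Closure Models with Compact Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unresolved part of a dynamical system acts on the resolved part through memory, which is often modeled by a polynomial in a few time delays. We show that almost every polynomial system has such a model that is exact on the whole phase space, and we find the memory it needs. Consider a discrete-time system of degree $d\ge2$ in $N\ge10$ variables, $Q$ of which are resolved. For almost every choice of coefficients, a window of $m$ resolved states gives an exact rational closure if and only if $mQ>N$, and an exact polynomial closure if and only if $mQ>2N$. In the second case the entire current state is a polynomial in the window, although the time step is not invertible. The closure can be recovered from a finite piece of one trajectory, but its degree is at least $d^{\lfloor N/Q\rfloor}$ however long the memory is. We also prove an existence theorem for individual systems, and show that the Lorenz and Fourier–Galerkin Burgers systems have no polynomial closure.

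## 1. Introduction

A reduced model evolves a few variables of a large system and must account for the influence of the others. The Mori–Zwanzig formalism [2] expresses this influence through the entire past of the retained variables. Data-driven methods replace that past by a short window and fit a function of the window, often by regression on monomials [3]. It is therefore important to know whether the class of models being searched contains the true dynamics.

Pan and Duraisamy [1] studied this question for closures with time delays. They proved that finite memory is exact when the unresolved variables enter linearly with constant coefficients. For a general system with $N$ variables, $Q$ resolved variables and $p$ delays, they counted $(p+2)Q-N$ more equations than unknowns, which suggests that a closure exists for large $p$. In their experiments, polynomial regression succeeded for the Van der Pol and Duffing systems and failed for the Lorenz and Burgers systems. The exact closure they derived for the Lorenz system is rational.

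Two older theories bear on the question. Delay embedding theorems [4, 5] recover the state from $2N+1$ values of a generic observable, and there are versions for non-invertible maps [6, 7]. For a fixed coordinate of a generic diffeomorphism, Navarrete and Viswanath [8] use $4N+2$ values. These theorems do not give the reconstruction an algebraic form. Algebraic realization theory [9, 10] describes polynomial systems through the algebra generated by their outputs, and yields rational difference equations. Polynomial delay models are generally treated as approximations [11, 12]. Recent work likewise obtains exact closures for linear systems and approximate ones for nonlinear systems [13], or rational closures that are then approximated by polynomials [14].

The goal here is to decide when a closure is exactly polynomial. For almost every system of any fixed degree $d\ge2$, the answer is as follows.

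| Number of delays $p$ | Exact closure | Theorem |
|---|---|---|
| $(p+2)Q\le N$ | neither rational nor polynomial | 4.1 |
| $N<(p+2)Q\le2N$ | rational, but not polynomial | 4.1, 4.2 |
| $(p+2)Q>2N$ | polynomial | 5.7 |

The last row is the main result. It is proved when $N\ge10$ or $d\ge4N-1$. For the finitely many remaining triples $(N,Q,d)$ we prove the first two rows and the existence of a polynomial closure, but not its sharp length.

The embedding arguments cited above do not give the last row. A smooth inverse on a compact set has to be replaced by a global polynomial identity. The delay map is typically neither injective nor immersive over $\mathbb C$, however many delays are used. Finally, the proofs in [5, 8] interpolate along orbits with polynomials whose degree grows with the window, whereas here the degree is fixed and may be two.

Section 2 sets up the problem and Section 3 proves that polynomial closures exist. Section 4 treats short memory, and Section 5 finds the sharp length. Section 6 concerns recovery from data, Section 7 treats model systems, and Section 8 concludes.

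## 2. Description of the exact closure problem

Consider $\dot x=F(x)$ in $\mathbb R^N$, where $F$ is a polynomial of degree at most $d$ and $d\ge2$. As in [1], we use the forward Euler scheme

$$x^{n+1}=T(x^n),\qquad T=\mathrm{id}+\Delta t\,F .$$

Every polynomial map of degree at most $d$ has this form. Let $1\le Q<N$, and let $\hat x=\pi x$ consist of the first $Q$ coordinates. The closure term $\delta$ and its model $G$ are given by

$$\hat x^{n+1}=\hat x^n+\Delta t\,\big(\pi F(\hat x^n,0)+\delta^n\big),\tag{2.1}$$

$$\delta^{n+1}=\delta^n+\Delta t\,G(\hat x^n,\dots,\hat x^{n-p},\delta^n,\dots,\delta^{n-p}).\tag{2.2}$$

By (2.1), the pairs $(\hat x^n,\delta^n)$ and $(\hat x^n,\hat x^{n+1})$ are polynomial functions of each other. So (2.2) is equivalent to a formula for $\hat x^{n+2}$ in terms of the preceding $m=p+2$ resolved states. This equivalence preserves both polynomial and rational form.

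Write $y_j=\pi\circ T^j$ and $\Phi_m=(y_0,\dots,y_{m-1})$. List the components of $y_0,y_1,\dots$ in order as $s_1,s_2,\dots$, so that $\Phi_m=(s_1,\dots,s_{mQ})$.

**Definition 2.1 (Exact closure).** An *exact closure of length $m$* is a map $P$ with $y_m=P\circ\Phi_m$ identically. It is *polynomial* if $P$ is a polynomial. A *rational closure* of length $m$ expresses the components of $y_m$ as elements of the field generated by $s_1,\dots,s_{mQ}$.

We work over $\mathbb C$. For real $T$, a complex closure gives a real one on taking real or imaginary parts.

**Definition 2.2 (Generic system).** A map $T$ of degree at most $d$ is *generic* if its $N\binom{N+d}{d}$ coefficients are algebraically independent over $\mathbb Q$.

For each $\Delta t>0$, Lebesgue almost every real $F$ gives a generic $T$. Any two generic maps are related by a field automorphism of $\mathbb C$. Hence an algebraic property of one generic map, such as having a polynomial closure of length $m$, holds for all of them. We refer to this as *transfer*.

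## 3. Framework of delay algebras

Let $A_m=\mathbb C[s_1,\dots,s_{mQ}]\subset\mathbb C[x]$. The union of these algebras is Sontag's observation algebra [9]. A polynomial closure of length $m$ exists exactly when $A_{m+1}=A_m$. The map $\Phi_m$ is called *finite* if $\mathbb C[x]$ is a finitely generated $A_m$-module. Its fibers are then finite sets.

### 3.1. Existence from the leading nonlinearity

In this subsection $T$ need not be generic, and $\pi$ may be any $Q\times N$ matrix. Let $B$ be the homogeneous part of $T$ of degree $d$, and $B^j$ its $j$th iterate.

**Definition 3.1 (Observability at infinity).** The pair $(B,\pi)$ is *observable at infinity* if $u=0$ is the only vector in $\mathbb C^N$ with $\pi B^j(u)=0$ for all $j\ge0$.

These equations are homogeneous in $u$, so by elimination theory the condition is Zariski open in $(B,\pi)$. The next proof is the classical finiteness argument of Hilbert and Noether.

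**Theorem 3.2.** *If $(B,\pi)$ is observable at infinity, then $T$ has an exact polynomial closure, whatever its terms of lower degree.*

*Proof.* By the Hilbert basis theorem, there is an $m$ such that the components $h_1,\dots,h_{mQ}$ of $\pi B^j$, $j<m$, have no common zero except $0$. Each nonzero $h_k$ is the leading homogeneous part of $s_k$.

By the Nullstellensatz, every monomial of degree at least some $R$ equals $\sum g_kh_k$, with $g_k$ homogeneous of the complementary degree. It differs from $\sum g_ks_k$ by a polynomial of lower degree, and the $g_k$ also have lower degree. By induction, the monomials of degree less than $R$ generate $\mathbb C[x]$ over $A_m$. Thus $\Phi_m$ is finite.

Since $A_m$ is Noetherian, the increasing sequence of submodules $A_m\subset A_{m+1}\subset\cdots$ of $\mathbb C[x]$ stabilizes. ∎

**Theorem 3.3.** *Let $T$ be any polynomial map of degree $d\ge2$, and suppose that $Q>\dim_{\mathbb C}B^{-1}(0)$. For all $Q\times N$ matrices $\pi$ outside a proper algebraic set, $T$ has an exact polynomial closure.*

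*Proof.* We use a theorem of Fakhruddin [15, Theorem 5.1]: if $\phi$ is a dominant self-morphism of a complex projective variety, and $\phi^*\mathcal L\otimes\mathcal L^{-1}$ is ample for some line bundle $\mathcal L$, then the periodic points of $\phi$ are Zariski dense.

It suffices to find one $\pi$ that is observable at infinity. Choose $\pi'$ with $Q-1$ rows whose kernel meets $B^{-1}(0)$ only at $0$. The cone

$$Z=\{u:\pi'B^j(u)=0\text{ for all }j\ge0\}$$

is mapped into itself by $B$, and $B$ has no zero on $Z\setminus\{0\}$. So $B$ induces a morphism $\phi$ of $\mathbb PZ$ with $\phi^*\mathcal O(1)=\mathcal O(d)$.

A point of period $k$ is represented by a solution $u\in Z$ of $B^k(u)=u$. These solutions form a bounded algebraic set, hence a finite one. So $\phi$ has countably many periodic points, and some linear form $\ell$ vanishes at none of them. Put $\pi=(\pi',\ell)$.

Suppose that the set $X=\{[u]:\pi B^j(u)=0\text{ for all }j\}\subset\mathbb PZ$ is nonempty. Its images under $\phi$ are closed and decreasing, so they stabilize. An iterate of $\phi$ then maps a component of maximal dimension of the limit onto itself. By Fakhruddin's theorem, $X$ contains a periodic point. But $\ell$ vanishes on $X$, a contradiction. ∎

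### 3.2. Properties of generic systems

From now on $\pi$ is again the coordinate projection. A point of $\mathbb C^N$ is *preperiodic* if its forward orbit is finite. Put $m_0=\lceil N/Q\rceil$.

**Lemma 3.4.** *Let $T$ be generic.*

1. *$B^{-1}(0)=\{0\}$, the pair $(B,\pi)$ is observable at infinity, and the maps $T$ and $\Phi_m$, $m\ge m_0$, are finite.*
2. *The projection $\pi$ is injective on the preperiodic points.*
3. *At every preperiodic point, $DT$ and $D\Phi_{m_0}$ are injective.*

*Proof.* Define $T_*(x)_i=x_{i+Q}^d+1$, with indices modulo $N$.

(1) For $T_*$, neither $B$ nor $(\pi B^j)_{j<m_0}$ vanishes on the unit sphere. This persists for nearby maps, and holds for all generic maps by transfer. Finiteness follows as in Theorem 3.2.

(2) By (1), $|T(x)|\ge2|x|$ outside a ball. Each algebraic set $\{T^kz=T^lz\}$ with $k>l$ is therefore bounded, hence finite. Choose an $N\times N$ matrix $g$ whose entries are algebraically independent over the countable field generated by $T$ and its preperiodic points. Then $gTg^{-1}$ is generic, and $\pi$ separates its preperiodic points $gz$. Apply transfer.

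(3) Suppose that one of the two derivatives has a kernel at a point with $T^kz=T^lz$, $k>l$. By transfer, the same happens for a sequence of generic maps tending to $T_*$, with the same $k,l$. The ball in (2) can be chosen uniformly near $T_*$. Passing to a limit, we find such a point for $T_*$.

However, the orbit of $0$ under $t\mapsto t^d+1$ is unbounded. So no coordinate vanishes along a preperiodic orbit of $T_*$. Along such an orbit, $DT_*$ is a cyclic shift by $Q$ with nonzero weights, and both derivatives are injective. ∎

In particular, every generic system has an exact polynomial closure of some length.

## 4. Results - Short memory

### 4.1. Rational closures

**Theorem 4.1.** *A generic system has a rational closure of length $m$ if and only if $mQ>N$.*

*Proof.* Put $d_k=d^{\lfloor(k-1)/Q\rfloor}$ and $\kappa=d_1\cdots d_N$. Since $N>Q$, we have $\kappa>1$. Consider the map with components

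$$T_i=x_{i+Q}^d\quad(i\le N-Q),\qquad T_{N-Q+1}=1+x_1+\dots+x_N,$$

and all other components zero. For this map, $s_k=x_k^{d_k}$ for $k\le N$, and $s_{N+1}$ is a positive power of $1+\sum x_k$.

Multiplying each $x_k$ by a $d_k$th root of unity turns $s_{N+1}$ into $\kappa$ different polynomials, as their linear terms show. Hence some fiber of $(s_1,\dots,s_N)$ has $\kappa$ simple points with distinct values of $s_{N+1}$. By the implicit function theorem, the same holds for an open set of fibers of a nearby generic map.

For that map, $s_1,\dots,s_N$ are algebraically independent, and $s_{N+1}$ has degree at least $\kappa$ over $\mathbb C(s_1,\dots,s_N)$. By Bézout's theorem, $\mathbb C(x)$ has degree at most $\kappa$ over this field. By transfer, every generic map satisfies

$$\mathbb C(s_1,\dots,s_N)\subsetneq\mathbb C(s_1,\dots,s_{N+1})=\mathbb C(x).\tag{4.1}$$

The equality gives a rational closure when $mQ>N$. Conversely, a rational closure of length $m$ makes $\mathbb C(s_1,\dots,s_{mQ})$ stable under composition with $T$. This field then contains every $s_k$, and (4.1) forces $mQ>N$. ∎

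### 4.2. Obstruction to polynomial closures

**Theorem 4.2.** *Let $mQ\le2N$. No generic system has a polynomial closure of length $m$. Moreover, the generic members of a nonempty open set of real systems have no exact closure $P:\mathbb R^{mQ}\to\mathbb R^Q$ of any form.*

*Proof.* Let $(Sx)_i=x_{i+Q}$, with indices modulo $N$. Let $(S_0x)_i=x_{i+Q}$ for $i\le N-Q$, and $(S_0x)_i=0$ otherwise. Put $w=e_N$ and $C=-(S+S_0)$, and define

$$T_0(x)=x+S_0x+x_NCx-\tfrac12x_N^2\,Cw .$$

Since $Sw=S_0w$, both $0$ and $w$ are fixed points of $T_0$. Also

$$\pi w=0,\qquad DT_0(0)=I+S_0,\qquad DT_0(w)=I-S.$$

Consider the $2N$ equations

$$s_k(x)=s_k(x'),\qquad 1\le k\le2N.\tag{4.2}$$

For $T_0$, the pair $(0,w)$ is a solution. A vector $(v,v')$ in the kernel of the Jacobian makes the first $2N$ scalar entries of the sequence $\pi(I+S_0)^jv-\pi(I-S)^jv'$ vanish. By binomial inversion, the same holds for $\pi S_0^jv-(-1)^j\pi S^jv'$. These entries are $v_k\pm v'_k$ for $k\le N$, and $\pm v'_{k-N}$ for $N<k\le2N$. Thus $v=v'=0$.

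So for real $T$ near $T_0$, system (4.2) has a unique solution $(x,x')$ in a fixed neighborhood $U$ of $(0,w)$, and it depends continuously on $T$. For $T$ close enough to $T_0$, we have $x\ne x'$ and $(Tx,Tx')\in U$.

If $T$ has a closure of length $m$, then $x$ and $x'$ have the same outputs at all times. So $(Tx,Tx')$ also solves (4.2), and by uniqueness $x$ and $x'$ are fixed points. For generic $T$ this contradicts Lemma 3.4(2). The first assertion follows by transfer. ∎

## 5. Theoretical results on the sharp memory length

We first identify what can prevent the current state from being a polynomial in the window. We then show that this obstruction lasts for at most $2N/Q$ steps.

### 5.1. Chains of unresolved ambiguities

**Definition 5.1 (Links and chains).** A *link* is one of the following:

- a pair of distinct points $x,x'\in\mathbb C^N$ with $\pi x=\pi x'$;
- a point $x$ with an attached vector $v\ne0$, called an *arrow*, such that $\pi v=0$.

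A link *collapses* if $Tx=Tx'$ or $DT(x)v=0$, respectively. A *chain* is a sequence of links $\xi_0,\dots,\xi_n$ obeying two rules. If $\xi_j$ does not collapse, then $\xi_{j+1}$ is its image $(Tx,Tx')$ or $(Tx,DT(x)v)$. If $\xi_j$ collapses, then $\xi_{j+1}$ is the point $Tx$ with any nonzero arrow in $\ker\pi$.

**Lemma 5.2.** *If $\Phi_m$ is finite and there is no chain with $m$ links, then $T^{m-1}=\Psi\circ\Phi_m$ for a polynomial map $\Psi$.*

*Proof.* Let $f$ be a component of $T^{m-1}$, and let $\mathcal F=\Phi_m^{-1}(c)$ be a nonempty fiber. The set $T^{m-1}\mathcal F$ is a single point, since otherwise two points of $\mathcal F$ would generate a chain of $m$ pairs. Let $a$ be the first time at which $T^a\mathcal F$ is a single point, and write $T^j\mathcal F=\{z_j\}$ for $j\ge a$. If $a>0$, some pair in $\mathcal F$ generates links $\xi_0,\dots,\xi_{a-1}$, the last of which collapses.

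Suppose that $D\Phi_{m-j}(z_j)$ has a kernel for every $j$ with $a\le j<m$. Attach a nonzero kernel vector to $z_a$ and follow it until it collapses. Attach a new kernel vector at the next point, and continue. This produces a chain with $m$ links, a contradiction.

Hence some $\Phi_{m-j}$ has a holomorphic left inverse near $z_j$. It expresses $T^jx$ through $y_j(x),\dots,y_{m-1}(x)$ for all $x$ near $\mathcal F$. So there is one holomorphic germ $g$ at $c$ with $f=g\circ\Phi_m$ near every point of $\mathcal F$.

Regard $M=\mathbb C[x]/A_m$ as a finitely generated module over the polynomial ring of $\mathbb C^{mQ}$. Let $\mathfrak m$ be the maximal ideal of $c$, and let $g_k$ be the Taylor polynomial of $g$ of degree less than $k$. The ideal $I=\mathfrak m^k\mathbb C[x]$ has the finite zero set $\mathcal F$. Therefore $\mathbb C[x]/I$ is the product of the corresponding quotients of the power series rings at the points of $\mathcal F$. The polynomial $f-g_k\circ\Phi_m$ vanishes in each factor, so it lies in $I$.

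The class of $f$ thus lies in $\mathfrak m^kM$ for every $k$. This also holds when the fiber is empty, because then $\mathfrak mM=M$. By Krull's intersection theorem, the class vanishes in every localization $M_{\mathfrak m}$. Hence $f\in A_m$. ∎

### 5.2. Interpolation in fixed degree

Let $V_d$ be the space of scalar polynomials of degree at most $d$. Write $\operatorname{td}$ for transcendence degree, over $\mathbb Q$ unless stated otherwise.

**Definition 5.3 (Configurations).** A *configuration* $\Gamma$ is a finite set of points of $\mathbb C^N$, each carrying at most one nonzero arrow. Its points and arrows are its *items*, and $|\Gamma|$ is their number. A subconfiguration must contain the base point of each of its arrows.

A point $z$ defines the functional $q\mapsto q(z)$, and an arrow $v$ at $z$ defines $q\mapsto Dq(z)v$. We call $\Gamma$ *independent* if these functionals are linearly independent on $V_d$. Its *defect* is

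$$\operatorname{def}\Gamma=N|\Gamma|-\operatorname{td}\mathbb Q(\Gamma),$$

where $\mathbb Q(\Gamma)$ is generated by the coordinates of all items. We say that $\Gamma$ *lies on* an affine subspace if its points belong to the subspace and its arrows are parallel to it.

Two facts will be used repeatedly. First, adding an item never lowers the defect, and it raises the defect by at least $Q$ if the first $Q$ coordinates of the item already belong to the field. Second, a configuration with at most $d+1$ items is independent. To see this, apply Hermite interpolation in a linear form that separates the points and annihilates no arrow.

The next lemma is an inequality of the kind used in the model theory of generic polynomials [16].

**Lemma 5.4.** *Let $T$ be generic and let $K\subset\mathbb C$ be a field. Let $\lambda_1,\dots,\lambda_r$ be independent functionals on $V_d$, defined over $K$, with $\lambda_i(T)\in K^N$. Then $\operatorname{td}K\ge Nr$.*

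*Proof.* The coefficients of $T$ are algebraically independent over $\mathbb Q$, and they satisfy $Nr$ independent affine equations over $K$. ∎

The next lemma shows that a dependent configuration has large defect, with one exception. Its proof differentiates a linear relation, as in Terracini's lemma.

**Lemma 5.5.** *Let $N\ge10$, and let $\Gamma$ be a dependent configuration with $|\Gamma|\le4N$ and $\operatorname{def}\Gamma\le2N$. Then $d=2$, and some subconfiguration with four items lies on a line.*

*Proof.* We may assume that $\Gamma$ is a minimal dependent configuration. Its functionals $\lambda_i$ then span a space $U\subset V_d^*$ of dimension $|\Gamma|-1$. Take a nontrivial relation $\sum c_i\lambda_i=0$ with coefficients in $K=\mathbb Q(\Gamma)$. By minimality, $c_i\ne0$ for every arrow and for every point that carries no arrow.

For $\theta\in\mathbb C^{N|\Gamma|}$, let $J\theta\in V_d^*$ be the derivative of $\sum c_i\lambda_i$ when the items move with velocity $\theta$ and the $c_i$ are held fixed. Apply a derivation $K\to\mathbb C$ to the identities $\sum c_i\lambda_i(x^\gamma)=0$, $|\gamma|\le d$. This gives $J\theta\in U$, where $\theta$ lists the derivatives of the coordinates of the items. These vectors $\theta$ form a space of dimension $\operatorname{td}K$. Hence

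$$\operatorname{def}\Gamma\ge\dim(U+\operatorname{im}J)-\dim U.\tag{5.1}$$

The space $\operatorname{im}J$ contains every functional $q\mapsto\lambda_i(\partial_lq)$. For a point without an arrow, move the point in the direction $e_l$. For an arrow $v$ at $z$, moving $v$ gives a nonzero multiple of $\partial_lq(z)$. Moving $z$ gives a nonzero multiple of $D(\partial_lq)(z)v$, plus a multiple of $\partial_lq(z)$.

Let $r$ be the rank of the $\lambda_i$ on $V_{d-1}$. Represent a functional $\lambda$ by the series $\sum_\gamma\lambda(x^\gamma)t^\gamma/\gamma!$. Composition with $\partial_l$ becomes multiplication by $t_l$, and restriction to $V_d$ becomes truncation. In the graded lexicographic order, the span of the $\lambda_i$ has $r$ distinct lowest monomials $\mu$ of degree less than $d$.

Each such $\mu$ gives $N+1$ lowest monomials $\mu,t_1\mu,\dots,t_N\mu$ of elements of $U+\operatorname{im}J$. Two of these lists share at most one monomial. So (5.1) yields

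$$\operatorname{def}\Gamma\ge\rho(N+1)-\binom\rho2-\dim U\qquad\text{for every }\rho\le r.\tag{5.2}$$

The polynomials annihilated by all the $\lambda_i$ form an ideal. Modulo this ideal, $V_{d-1}$ has dimension $r$, and $V_d$ is spanned by products of two elements of $V_{d-1}$. Thus $\dim U\le\binom{r+1}2$.

If $3\le r\le N-2$, then (5.2) with $\rho=r$ gives

$$\operatorname{def}\Gamma\ge r(N+1-r)\ge3(N-2)>2N.$$

If $r\ge N-1$, then (5.2) with $\rho=N-1$ gives

$$\operatorname{def}\Gamma\ge\tfrac12(N-1)(N+4)-(4N-1)>2N,$$

because $N\ge10$. Therefore $r\le2$. The rank on $V_1$ is then at most two, so $\Gamma$ lies on a line. Finally, $d+2\le|\Gamma|=\dim U+1\le4$. ∎

### 5.3. Length of chains

**Theorem 5.6.** *Let $T$ be generic, and let $N\ge10$ or $d\ge4N-1$. Every chain has at most $2N/Q$ links.*

*Proof.* Suppose that $\xi_0,\dots,\xi_n$ is a chain with $n=\lfloor2N/Q\rfloor$.

*Step 1: the chain is dependent.* If all points of one link were preperiodic, all points of the chain would be. Lemma 3.4(2) would then exclude pairs, and Lemma 3.4(3) would exclude collapses. The arrow of $\xi_0$ would lie in $\ker D\Phi_{n+1}$, contrary to Lemma 3.4(3). So every link has a point that is not preperiodic.

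If the chain contains an arrow, then $\xi_n$ has a single point $z$. A point shared by $\xi_i$ and $\xi_j$, $i<j$, would give $T^{j-i}z=z$, so in this case the links are pairwise disjoint. Thus $\Gamma_j=\xi_0\cup\dots\cup\xi_j$ is a configuration in all cases.

Put $\tau_j=|\Gamma_j|-|\Gamma_{j-1}|$, with $\Gamma_{-1}=\emptyset$. If the chain contains an arrow, every $\tau_j$ equals $2$. Otherwise, each point that is new at time $j+1$ is the image of a point that is new at time $j$, so $\tau_j$ is nonincreasing. It is never zero, since $T$ would then map the finite set $\Gamma_{j-1}$ into itself.

Each link therefore adds an item whose first $Q$ coordinates are already determined. This gives

$$\operatorname{def}\Gamma_n\ge Q(n+1)>2N.\tag{5.3}$$

For a functional $\lambda$ of $\Gamma_{j-1}$, the vector $\lambda(T)$ is zero or is an item of $\Gamma_j$. By Lemma 5.4,

$$\Gamma_{j-1}\text{ independent}\quad\Longrightarrow\quad\operatorname{def}\Gamma_j\le N\tau_j\le2N.\tag{5.4}$$

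Hence $\Gamma_{n-1}$ is dependent. It has at most $4N$ items, so this is already a contradiction if $d\ge4N-1$. Assume from now on that $N\ge10$.

*Step 2: the first dependence comes from two early links on one line.* Let $k\ge1$ be least such that $\Gamma_k$ is dependent. By (5.4) and Lemma 5.5, $d=2$ and $\Gamma_k$ has a subconfiguration of four items on a line. Let $\Sigma$ be any such subconfiguration.

Lines depend on $2N-2$ parameters, so $\operatorname{def}\Sigma\ge2N-2>N$. By (5.4), $\tau_k=2$, and so $\xi_0,\dots,\xi_k$ are pairwise disjoint. If $\Sigma$ contains a link, its line is parallel to $\ker\pi$, and $\operatorname{def}\Sigma\ge2N-2+Q$. When $\Sigma$ is enlarged to $\Gamma_k$, each link not contained in $\Sigma$ adds at least $Q$ to the defect.

If $\Sigma$ is not a union of two links, then $k\ge2$ and $\operatorname{def}\Gamma_k\ge2N-2+Q(k+1)>2N$, contrary to (5.4). Since $\Gamma_{k-1}$ is independent, every such $\Sigma$ therefore equals $\xi_i\cup\xi_k$ for some $i<k$. Moreover,

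$$2N\ge\operatorname{def}\Gamma_k\ge2N-2+Qk.$$

It follows that $k\le2$ and $Q\le2$, and hence $k+3\le n$. For $K=\mathbb Q(\Gamma_k)$ we obtain

$$\operatorname{td}K\le2Nk+1.\tag{5.5}$$

*Step 3: the image of the line.* We will use the following observation.

(∗) Suppose that some independent functionals on $V_2$ depend only on the restriction to an affine subspace, and that a link has no point in this subspace. Then adding the two functionals of the link preserves independence.

Indeed, choose an affine function $h$ that vanishes on the subspace and at no point of the link. The products $hg$, with $g$ affine, are annihilated by the old functionals and take arbitrary values under the two new ones.

Let $L$ be the line of $\xi_i$ and $\xi_k$, parametrized as $z+tw$. Here $\xi_i$ is either the pair $z,z+w$, in which case we set $\epsilon=1$, or the point $z$ with arrow $w$, in which case we set $\epsilon=0$. Write

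$$T(z+tw)=\alpha_0+t\alpha_1+t(t-\epsilon)\,b.\tag{5.6}$$

Let $E$ be the smallest affine subspace on which $\Gamma_k$ lies. It is defined over $K$ and is spanned by at most two lines, so $\dim E\le3$. Since $\xi_{i+1}\subset\Gamma_k$, the vectors $\alpha_0,\alpha_1$ belong to $K^N$, with $\alpha_0\in E$ and $\alpha_1$ parallel to $E$.

Let $\beta(q)$ be the coefficient of $t^2$ in $q(z+tw)$, so that $\beta(T)=b$. Let $\Lambda$ consist of $\beta$ and the $2k$ functionals of $\Gamma_{k-1}$. We claim that $\Lambda$ is independent. The functionals of $\xi_i$ together with $\beta$ are independent on $L$, which settles $k=1$. If $k=2$, the remaining link has no point on $L$. Such a point, with $\xi_i$ and one point of $\xi_2$, would form a subconfiguration excluded in Step 2. So (∗) proves the claim.

By Lemma 5.4, $\operatorname{td}K(b)\ge N(2k+1)$. By (5.5), $b$ has transcendence degree at least $N-1>3$ over $K$. Hence $b$ is not parallel to $E$.

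*Step 4: the link $\xi_k$ does not collapse.* Let $t_1,t_2$ be the parameters of its points, with $t_1=t_2$ if it has an arrow. By (5.6), collapse means that $\alpha_1+(t_1+t_2-\epsilon)b=0$. This forces $\alpha_1=0$ and $t_1+t_2=\epsilon$. The first equation says that $\xi_i$ collapses, so $\xi_k$ has an arrow and $t_1=\epsilon/2$. Disjointness gives $\epsilon=1$.

Let $\Gamma'$ be the set of points of $\Gamma_k$, without arrows. All but one of them belong to $\Gamma_{k-1}$, and $T$ maps those into $\Gamma'$. Lemma 5.4 gives $\operatorname{def}\Gamma'\le N$. But $\Gamma'$ contains $z$, $z+w$ and $z+w/2$, with $\pi w=0$. So its defect is at least $N+Q$, a contradiction.

*Step 5: the chain cannot continue for three more links.* Put

$$K_1=K(b),\qquad K_2=K_1(\xi_{k+2}),\qquad K_3=K_2(\xi_{k+3}).$$

By (5.5), $\operatorname{td}K_1\le N(2k+1)+1$. Adjoining a link raises the transcendence degree by at most $2N-Q\le2N-1$.

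By Step 4, $\xi_{k+1}$ is the image of $\xi_k$, so it is defined over $K_1$. Since $\xi_i$ and $\xi_k$ are disjoint, $t_1,t_2\notin\{0,\epsilon\}$. By (5.6), the points of $\xi_{k+1}$ lie outside $E$. Applying (∗) and Lemma 5.4 to $\Lambda$ and $\xi_{k+1}$ gives $\operatorname{td}K_2\ge N(2k+3)$. Comparison with the upper bounds shows that

$$\operatorname{td}K_2=N(2k+3),\qquad\operatorname{td}(K_2/K_1)=2N-1.$$

Each point of $\xi_{k+2}$ thus has transcendence degree at least $N-1>5$ over $K_1$. It lies outside the affine subspace spanned by $E$ and $\xi_{k+1}$, which is defined over $K_1$ and has dimension at most five. A second application of (∗) and Lemma 5.4 gives

$$\operatorname{td}K_3\ge N(2k+5)=\operatorname{td}K_2+2N.$$

This is impossible. ∎

### 5.4. The sharp memory length

**Theorem 5.7 (Main theorem).** *Let $d\ge2$ and $1\le Q<N$, and assume that $N\ge10$ or $d\ge4N-1$. A generic system, and hence almost every real system, has an exact polynomial closure of length $m$ if and only if $mQ>2N$. In that case there is a polynomial map $\Psi$ such that*

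$$x^n=\Psi(\hat x^{n-m+1},\dots,\hat x^n)$$

*along every trajectory, for all $n\ge m-1$. Equivalently, the least number of delays for which (2.2) holds with a polynomial $G$ is*

$$p_*=\lfloor2N/Q\rfloor-1 .$$

*Proof.* Necessity is Theorem 4.2. If $mQ>2N$, then $\Phi_m$ is finite by Lemma 3.4, and there is no chain with $m$ links by Theorem 5.6. Lemma 5.2 provides $\Psi$, and $P=\pi\circ T\circ\Psi$ is a polynomial closure. ∎

The identity $T^{m-1}=\Psi\circ\Phi_m$ is linear in the coefficients of $\Psi$. These can therefore be chosen as rational functions of the coefficients of $T$. For given $N,Q,d$, one formula then closes every system outside an algebraic hypersurface.

## 6. Results - Discovery from data

### 6.1. Prediction on unseen data

**Proposition 6.1.** *Let $T$ be generic and real. Suppose that the span of a library of $M$ polynomials contains the components of an exact closure of length $m$. For almost every initial state $x^0$, any model $P$ built from the library that satisfies*

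$$\hat x^{j+m}=P(\hat x^j,\dots,\hat x^{j+m-1}),\qquad0\le j<M,$$

*is exact for all initial states and all times.*

*Proof.* First, $T$ has no nonconstant invariant rational function. Suppose that $a/b\ne0$ is invariant, with $a,b$ coprime. Since $T$ is finite, the common zeros of $a\circ T$ and $b\circ T$ have codimension at least two, so these polynomials are also coprime. They are thus constant multiples of $a$ and $b$. Since $B$ is finite, hence surjective, composition with $T$ multiplies degrees by $d$. So $a$ and $b$ are constant.

We now use the classical Casoratian argument [17]. Compose the library with $\Phi_m$, and let $\psi_1,\dots,\psi_l$ be a basis of the span, where $l\le M$. Put $u_j=(\psi_i\circ T^j)_i\in\mathbb C(x)^l$.

If $u_0,\dots,u_{l-1}$ were dependent, the vectors preceding the first dependence would span a proper subspace $W$ stable under composition with $T$. Its reduced row echelon basis would be invariant, hence constant. A nonzero constant vector would then annihilate $W\ni u_0$, contrary to the independence of the $\psi_i$.

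So $\det(\psi_i(T^jx^0))_{i\le l,\,j<l}\ne0$ for almost every $x^0$. Each component of $y_m-P\circ\Phi_m$ lies in the span of the $\psi_i$ and vanishes at $x^0,\dots,x^{l-1}$. It is therefore zero. ∎

### 6.2. Complexity of the closure

**Proposition 6.2.** *For a generic system, every nonzero polynomial relation among $s_1,s_2,\dots$ has degree at least $D=d^{\lfloor N/Q\rfloor}$ in some variable. In particular, every component of an exact polynomial closure, of any length, has degree at least $D$.*

*Proof.* For the map $T(x)_i=x_{i+Q}^d$, with indices modulo $N$, we have $s_k=x_k^{d_k}$, where $d_k=d^{\lfloor(k-1)/Q\rfloor}$. The successive exponents $d_k,d_{k+N},\dots$ of one coordinate have ratios at least $D$. By uniqueness of digit expansions, distinct monomials in the $s_k$ with all exponents below $D$ are distinct monomials in $x$.

Any finite family of them is thus linearly independent for this map. Independence is expressed by the nonvanishing of a minor, which is an integer polynomial in the coefficients of $T$. So it also holds for generic $T$. ∎

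## 7. Results - Non-linear model systems

All systems below are discretized by the Euler scheme of Section 2.

### 7.1. Finite difference equations

For the Allen–Cahn and Fisher equations on any finite grid, $B$ is a multiple of $(x_i^3)_i$ or $(x_i^2)_i$. Hence $B^{-1}(0)=\{0\}$. By Theorem 3.3, almost every single linear measurement has an exact polynomial closure.

For the periodic viscous Burgers equation with centered differences in conservation form, $B_i$ is a multiple of $x_{i+1}^2-x_{i-1}^2$. Hence $\dim B^{-1}(0)\le2$. Almost every triple of linear measurements has an exact polynomial closure, for every viscosity and every grid with $N\ge4$.

### 7.2. Energy-conserving quadratic systems

**Proposition 7.1.** *For almost every real homogeneous quadratic map $B$ with $x\cdot B(x)=0$, and for all linear and constant terms, the first $Q$ coordinates have an exact polynomial closure.*

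*Proof.* By Theorem 3.2 and Zariski openness, one example that is observable at infinity suffices. Take the nonlinearity $B_i=x_{i+1}^2-x_{i-1}x_i$ of Obukhov type [18], with $x_0=x_{N+1}=0$. It conserves energy.

The cone $Z=\{u:\pi B^j(u)=0\text{ for all }j\}$ is mapped into itself by $B$, and $u_1=0$ on $Z$. If $u_1,\dots,u_k$ vanish on $Z$, then so does $B_k(u)=u_{k+1}^2$. By induction, $Z=\{0\}$. ∎

### 7.3. Lorenz and Fourier–Galerkin Burgers systems

The two equations for which polynomial regression failed in [1] lead to exceptional systems. The first is the Lorenz system

$$F=\big(\sigma(x_2-x_1),\ x_1(\rho-x_3)-x_2,\ x_1x_2-\beta x_3\big),$$

with $Q=1$, $\sigma\ne0$ and $\beta\Delta t\ne1$. The second is the sine Galerkin truncation of the viscous Burgers equation,

$$F_k=-\nu k^2x_k+\frac k2\sum_{l=1}^{N-k}x_lx_{l+k}-\frac k4\sum_{l=1}^{k-1}x_lx_{k-l},$$

with $N\ge3$, $Q<N$ and $\nu N^2\Delta t\ne1$.

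**Proposition 7.2.** *Neither system has an exact polynomial closure of any length.*

*Proof.* In both cases $T(ze_N)=\mu ze_N$ with $\mu\ne0$, and every $y_j$ vanishes on this axis. Differentiating a closure there gives a linear recurrence with constant coefficients for $Dy_j(ze_N)$. These matrices would thus have bounded degree in $z$.

For the Lorenz system, $DT(ze_3)$ preserves the span of $e_1,e_2$ and acts on it by

$$\begin{pmatrix}1-\sigma\Delta t&\sigma\Delta t\\ \Delta t(\rho-z)&1-\Delta t\end{pmatrix}.$$

For the Burgers system, $DT(ze_N)$ preserves the span of $e_1,e_{N-1}$. On this plane its diagonal entries are constant, and both off-diagonal entries are nonzero multiples of $z$.

Expand the $(1,1)$ entry of $DT^{2j}(ze_N)$ as a sum of products of matrix entries. The product that alternates between the two off-diagonal entries is the only one of highest degree. That degree is $j$ for the Lorenz system and $2j$ for the Burgers system. Both are unbounded. ∎

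## 8. Conclusion

Exact polynomial closures with finite memory exist for almost every polynomial system. The equation count of Pan and Duraisamy gives the threshold $(p+2)Q>N$ for a rational closure. Removing the denominators moves the threshold to $(p+2)Q>2N$, and the whole state then becomes a polynomial in the resolved history. The exact model can be identified from one noiseless trajectory, but no amount of additional memory brings its degree below $d^{\lfloor N/Q\rfloor}$.

The sharp length remains open for finitely many cases with $N\le9$, and within the energy-conserving class. The results concern exact identities, and do not address numerical conditioning or noisy data.
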